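\documentclass[a4paper,11pt]{amsproc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathsf X}
\newcommand{\U}{\mathsf U}
\newcommand{\M}{\mathsf M}
\newcommand{\Pl}{\mathsf S}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bp}{\mathcal B_{\mathrm{prop}}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1: #2.}}

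\title[An existence threshold for risk-averse MP-MFGs]{An Exact Existence Threshold for Risk-Averse Multi-Population Mean-Field Games with Distribution-Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{91A16, 93E20, 49J53}
\keywords{Mean-field games, risk aversion, ambiguity sets, nonlinear Markov chains}

\begin{document}

\begin{abstract}
In a risk-averse multi-population mean-field game, each population guards against all dynamically feasible flows of the others that lie within total-variation distance $\eps$ of the nominal ones. Jeloka, Ganguly and Tsiotras proved that equilibria exist if the transition kernels do not depend on the population distributions. We determine exactly how much dependence can be allowed. Consider games with horizon $T$ whose kernels are $L$-Lipschitz in the distributions and have Dobrushin coefficient at most $\delta\in(0,1]$. All of them have an equilibrium for every radius if and only if
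\[
\delta+L<1\qquad\text{or}\qquad 2L\sum_{i=0}^{T-2}(\delta+L)^i\le 1 .
\]
Without mixing, this reads $(1+L)^{T-1}\le 3/2$; the earlier theorem is the case $L=0$. The same condition gives entropy-regularized equilibria. Populations whose kernels depend only on their own distribution can use Markov policies, while any dependence on other populations can make memory necessary. Finally, for arbitrary continuous kernels, equilibria exist when $\eps\in\{0,1\}$ and when the radii of the agents have an atomless distribution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field games (MFGs) describe a large group of interacting agents by one representative agent and the distribution of the group \cite{HMC06,LL07}. Multi-population MFGs (MP-MFGs) do the same for several groups with different dynamics and goals. Jeloka, Ganguly and Tsiotras \cite{JGT26} introduced a risk-averse version, in which a population distrusts the nominal flows of the others and plans against the worst feasible flow nearby. Their basic theorem states that a risk-averse multi-population mean-field equilibrium (RA-MP-MFE) exists for every ambiguity radius.

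That theorem assumes that the distributions enter the rewards but not the dynamics. This excludes contagion, congestion that slows movement, and any other effect of the crowd on an agent's transitions. In the risk-neutral theory on finite spaces no such restriction is needed, since continuity of the kernels suffices \cite{SBR18,CK21}. We show that under risk aversion the restriction can be relaxed up to an explicit threshold, and no further.

\textbf{A motivating example.} Take the market of algorithmic and human traders from \cite{JGT26}, and let a panic spread among the humans once the share of early sellers passes a critical level. All scenarios below that level look alike afterwards. As the nominal panic grows, these scenarios therefore leave the ambiguity set of the algorithmic traders at the same moment. The worst-case payoff jumps although all data are Lipschitz, and the best responses can jump over every candidate equilibrium. Example~\ref{ex:panic} makes this precise. The question is how strong the feedback must be for such a jump to be possible.

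\textbf{Contributions.} We prove the following.
\begin{enumerate}[label=(Cont-\alph*),leftmargin=*]
\item An RA-MP-MFE exists, with or without entropy regularization, for kernels that may depend on all populations and satisfy condition \eqref{eq:C} below (Theorems~\ref{thm:exist} and~\ref{thm:entropy}). This contains \cite[Theorems 1 and 2]{JGT26}.
\item Condition \eqref{eq:C} is exact for every horizon and every value of the parameters, boundary cases included. Whenever it fails, some game with two populations, four states and two actions has no RA-MP-MFE (Theorem~\ref{thm:sharp}).
\item Beyond the threshold, the only obstruction is that many agents treat the flows at distance exactly $\eps$ in the same way. For all continuous kernels, an equilibrium exists if the radii are dispersed, or if finitely many groups may count these boundary flows differently (Theorem~\ref{thm:general}).
\end{enumerate}
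The statements are in the main text and the proofs are in Appendices~\ref{app:reach}--\ref{app:memory}. Appendix~\ref{app:map} is a guide to them.

\textbf{Related Work.} The closest work is \cite{JGT26}, whose solution concept we use. There the feasible flows form a polytope. Continuity of the ambiguity set follows by mixing a feasible flow with the nominal one, in the manner of \cite{NSS23}. With distribution-dependent kernels this mixture is no longer feasible, and our main estimate measures how closely it can be followed. Ambiguity sets centered at equilibrium behavior were studied earlier in static games by Lanzetti et al.\ \cite{LFB25}. Their existence theorem assumes that these sets vary continuously, which they verify for optimal-transport balls. Aggregative and dynamic versions appear in \cite{FLB26,VLM26a,VLM26b}.

Robust MFGs with distribution-dependent dynamics are treated in \cite{LNP24,LZZZ26,Wan26}. There the uncertainty concerns the transition kernel, and the existence theorems of \cite{LNP24,Wan26} assume convex, continuously varying uncertainty sets. In our setting the ambiguity set is derived from the dynamics and need have neither property. Inequalities of the type $\delta+L<1$ are familiar contraction conditions for nonlinear Markov chains \cite{But14,Wan26}. To our knowledge, the second part of \eqref{eq:C} and the exactness of \eqref{eq:C} are new.

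We use several known tools. These are the sequence form of a policy \cite{vS96} with its dilated entropy \cite{HGPS10}, the link between local minima and continuity of sublevel sets \cite{ZA75,DP11}, and the weak-compactness argument for nonatomic games \cite{Sch73}. The second part of Theorem~\ref{thm:general} adapts the endogenous sharing rules of Simon and Zame \cite{SZ90}. The need for memory under non-rectangular uncertainty is known for robust Markov decision processes \cite{WKR13}.

\section{Preliminaries: MP-MFGs with Distribution-Dependent Dynamics}

\textbf{Notation.} We write $[M]=\{1,\dots,M\}$, and $\PP(\X)$ for the probability vectors on a finite set $\X$. The total-variation distance is $\tv(p,q)=\frac12\|p-q\|_1$. For tuples of distributions $m=(m^k)_k$, and for flows $\nu=(\nu_t)_{t=0}^T$ of such tuples, put
\[
d(m,m')=\max_k\tv(m^k,m'^k),\qquad D(\nu,\nu')=\max_{0\le t\le T}d(\nu_t,\nu'_t).
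\]
The superscript $-j$ omits population $j$. Empty sums are zero.

\textbf{Setting.} A game consists of the following data.
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
\item A number $M\ge2$ of populations, a horizon $T\ge1$, finite nonempty state and action sets $\X$ and $\U$, and initial laws $\mu_0^j\in\PP(\X)$.
\item Kernels $f_t^j(\cdot\mid x,u,m)\in\PP(\X)$, for $0\le t<T$ and $m\in\PP(\X)^M$.
\item Rewards $r_t^j(x,m)\in\mathbb R$, for $0\le t\le T$.
\end{enumerate}
The next assumption is in force throughout.

\begin{assumption}\label{as:cont}
The kernels and rewards are continuous in $m$.
\end{assumption}

We call population $j$ \emph{self-coupled} if its kernels depend on $m$ only through $m^j$. Its rewards may still depend on all populations.

A policy $\pi$ draws the action $U_t$ from a law $\pi_t(\cdot\mid H_t)$, where $H_t=(X_0,U_0,\dots,X_t)$ is the agent's own history. It is \emph{Markov} if $\pi_t$ depends only on $X_t$.

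\textbf{Mean-field.} An \emph{environment} is a sequence $e=(e_t)_{t=0}^T$ in $\PP(\X)^M$. Let $\Prob_j^{\pi,e}$ be the law of an agent who starts from $\mu_0^j$, uses $\pi$, and moves according to $f_t^j(\cdot\mid\cdot,\cdot,e_t)$. Let $\xi^j(\pi,e)$ be the sequence of laws of $X_0,\dots,X_T$ under $\Prob_j^{\pi,e}$. Its $t$-th term depends only on $e_0,\dots,e_{t-1}$. A profile $\pi=(\pi^1,\dots,\pi^M)$ therefore determines a unique flow $\mu=\Bp(\pi)$ with
\begin{equation}\label{eq:prop}
\mu^j=\xi^j(\pi^j,\mu)\qquad\text{for all }j\in[M].
\end{equation}
We denote the set of these flows by $\M$.

\begin{definition}[Reachable set]
For $\eta\in\PP(\X\times\U)$ let $\eta f_t^k(m)=\sum_{x,u}\eta(x,u)f_t^k(\cdot\mid x,u,m)$. The one-step reachable set of population $k$ from $m\in\PP(\X)^M$ is the convex set
\[
\R_t^k(m)=\{\eta f_t^k(m):\ \eta\in\PP(\X\times\U)\text{ has state marginal }m^k\}.
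\]
\end{definition}

\textbf{Objective.} The payoff of a policy $\pi$ to population $j$ in the environment $e$ is
\[
\J_j(\pi;e)=\E_j^{\pi,e}\Big[\sum_{t=0}^T r_t^j(X_t,e_t)\Big].
\]

\textbf{Strength of the coupling.} We describe the kernels by two numbers.

\begin{definition}[The class $\G(\delta,L,T)$]
For $\delta\in(0,1]$ and $L\ge0$, let $\G(\delta,L,T)$ be the class of games with horizon $T$ such that, for all $j,t,x,x',u,m,m'$,
\begin{align}
\tv\big(f_t^j(\cdot\mid x,u,m),f_t^j(\cdot\mid x',u,m)\big)&\le\delta,\label{eq:dob}\\
\tv\big(f_t^j(\cdot\mid x,u,m),f_t^j(\cdot\mid x,u,m')\big)&\le L\,d(m,m').\label{eq:lip}
\end{align}
\end{definition}

The bound \eqref{eq:dob} compares two states under the same action, and it always holds with $\delta=1$. The games of \cite{JGT26} belong to $\G(1,0,T)$, and all their populations are self-coupled.

\section{Risk-Averse Equilibria}

As in \cite{JGT26}, population $j$ keeps its own nominal flow $\mu^j$ fixed and questions the flows of the others. The flows that the others can produce are
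\[
\F_j(\mu^j)=\big\{\nu=(\nu^k)_{k\ne j}:\ \nu_0^k=\mu_0^k,\ \ \nu_{t+1}^k\in\R_t^k(\mu_t^j,\nu_t)\ \text{ for }k\ne j,\ t<T\big\}.
\]
For $\mu\in\M$ and $\eps\in[0,1]$, the \emph{dynamically feasible ambiguity set} is
\[
\W_j(\mu,\eps)=\{\nu\in\F_j(\mu^j):\ D(\nu,\mu^{-j})\le\eps\}.
\]
We write $\W_j^\circ(\mu,\eps)$ for the same set with strict inequality.

\begin{definition}[Risk-averse payoff and equilibrium]\label{def:eq}
The risk-averse payoff is
\[
\bar\J_j(\pi^j;\mu,\eps)=\inf_{\nu\in\W_j(\mu,\eps)}\J_j\big(\pi^j;(\mu^j,\nu)\big).
\]
A pair $(\pi,\mu)$ is an RA-MP-MFE with radius $\eps$ if $\mu=\Bp(\pi)$ and each $\pi^j$ maximizes $\bar\J_j(\cdot\,;\mu,\eps)$ over all policies. The exploitability of a profile $\pi$, with $\mu=\Bp(\pi)$, is
\[
\phi_{\mathrm{RA}}(\pi)=\sum_{j=1}^M\Big[\sup_{\tilde\pi}\bar\J_j(\tilde\pi;\mu,\eps)-\bar\J_j(\pi^j;\mu,\eps)\Big].
\]
\end{definition}

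When $L=0$, an RA-MP-MFE in Markov policies is an equilibrium in the sense of \cite[Definition 6]{JGT26}.

\begin{definition}[Critical radius]
A radius $\eps\in(0,1)$ is \emph{critical} for $(j,\mu)$ if $\W_j(\mu,\eps)$ is not the closure of $\W_j^\circ(\mu,\eps)$. Equivalently, $\eps$ is the value of a local minimum of $D(\cdot,\mu^{-j})$ on $\F_j(\mu^j)$. We write $C_j(\mu)\subset(0,1)$ for the set of critical radii.
\end{definition}

\begin{proposition}[Ambiguity set]\label{prop:amb}
Let $j\in[M]$, $\mu\in\M$ and $\eps\in[0,1]$. The set $\W_j(\mu,\eps)$ is nonempty and compact, and $C_j(\mu)$ is at most countable. If $\eps\notin C_j(\mu)$, then $\W_j(\cdot,\eps)$, as a map on $\M$, is continuous at $\mu$ for the Hausdorff distance.
\end{proposition}

Critical radii do occur, and they can destroy all equilibria.

\begin{example}\label{ex:panic}
Fix any $\eps\in(0,1)$. Let $M=T=2$ and $\X=\U=\{0,1\}$. Population 1 moves by $X_{t+1}=U_t$. Population 2 has
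\[
f_0^2(1\mid x,u,m)=\eps u,\qquad f_1^2(1\mid x,u,m)=\min\big\{1,(2m^2(1)/\eps-1)^+\big\}.
\]
The only nonzero rewards are
\[
r_1^1(x,m)=x\Big(\frac{m^2(1)}{\eps}-\frac14\Big),\qquad r_1^2(x,m)=x\Big(\frac{1+\eps}2-m^1(1)\Big).
\]
Let $p$ and $\theta$ be the probabilities of $U_0=1$ in populations 1 and 2. The flow of population 2 with parameter $\hat\theta$ lies in $\W_1(\mu,\eps)$ exactly when $|(2\hat\theta-1)^+-(2\theta-1)^+|\le\eps$. The least such $\hat\theta$ is $0$ if $\theta\le(1+\eps)/2$, and it exceeds $1/2$ otherwise. Optimality for population 1 forces $p=0$ in the first case and $p=1$ in the second. The worst-case gain of population 2 from action 1 is $\eps\big(\frac{1+\eps}2-\min\{p+\eps,1\}\big)$. Hence $p=0$ forces $\theta=1$, and $p=1$ forces $\theta=0$. Both cases are contradictory, so there is no RA-MP-MFE.
\end{example}

\subsection{The threshold}
Put $\kappa=\delta+L$ and $E_t=2L\sum_{i=0}^{t-2}\kappa^i$. Thus $E_0=E_1=0$, and $E_{t+1}=\kappa E_t+2L$ for $t\ge1$. Our condition is
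\begin{equation}\tag{C}\label{eq:C}
\kappa<1\qquad\text{or}\qquad E_T\le1 .
\end{equation}

\begin{proposition}[No critical radii]\label{prop:nocrit}
Under \eqref{eq:C}, every game in $\G(\delta,L,T)$ has $C_j(\mu)=\varnothing$ for all $j\in[M]$ and $\mu\in\M$.
\end{proposition}

\begin{theorem}[Existence]\label{thm:exist}
Suppose that \eqref{eq:C} holds. Then every game in $\G(\delta,L,T)$ has an RA-MP-MFE for every $\eps\in[0,1]$. It can be chosen so that all self-coupled populations use Markov policies.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that \eqref{eq:C} fails. Then $\G(\delta,L,T)$ contains a game with two self-coupled populations, four states and two actions that has no RA-MP-MFE for some $\eps\in(0,1)$. If moreover $\delta+L\ne1$, then $\inf_\pi\phi_{\mathrm{RA}}(\pi)>0$ in this game for every radius in a nonempty open interval.
\end{theorem}

The proofs are in Appendices~\ref{app:exist} and~\ref{app:sharp}. The rewards in Theorem~\ref{thm:sharp} are separable, affine in the other population's distribution, and monotone in the population's own distribution. They satisfy Assumptions 1--4 of \cite{JGT26}, so those assumptions do not restore existence. Taking $\delta=1$ gives the following.

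\begin{corollary}
All games with horizon $T$ that satisfy \eqref{eq:lip} have an RA-MP-MFE for every radius if and only if $(1+L)^{T-1}\le3/2$.
\end{corollary}

The Markov assertion of Theorem~\ref{thm:exist} does not extend to the remaining populations, however weak the coupling.

\begin{proposition}[Memory can be necessary]\label{prop:memory}
For all $L,\eps\in(0,1]$ there is a game in $\G(1,L,3)$ with no RA-MP-MFE in Markov policies, even if only Markov deviations are allowed.
\end{proposition}

\section{Entropy Regularization}

For $\beta\ge0$ let
\[
\J_{j,\beta}(\pi;e)=\J_j(\pi;e)-\beta\,\E_j^{\pi,e}\Big[\sum_{t=0}^{T-1}\log\pi_t(U_t\mid H_t)\Big].
\]
Using $\J_{j,\beta}$ in Definition~\ref{def:eq} gives the payoff $\bar\J_{j,\beta}$ and the notion of a \emph{$\beta$-regularized RA-MP-MFE}. The entropy acts on the agent's choice and leaves the ambiguity set unchanged. As a result, the threshold does not move.

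\begin{theorem}[Regularized equilibria]\label{thm:entropy}
Let $\beta>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Under \eqref{eq:C}, every game in $\G(\delta,L,T)$ has a $\beta$-regularized RA-MP-MFE for every $\eps\in[0,1]$, in which all self-coupled populations use Markov policies.
\item If \eqref{eq:C} fails and $\delta+L\ne1$, some game in $\G(\delta,L,T)$ has no $\beta$-regularized RA-MP-MFE for some radius.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\delta+L=1$ and $E_T>1$, Theorem~\ref{thm:sharp} settles the unregularized problem. We make no claim about the regularized problem in this case.
\end{remark}

\section{Beyond the Threshold}

We now assume only Assumption~\ref{as:cont}. Since the agents of a population need not be equally cautious, let their radii have a Borel probability law $\varrho_j$ on $[0,1]$.

\begin{definition}[Dispersed radii]
Fix $\beta\ge0$. An \emph{equilibrium with radius laws} $(\varrho_j)_j$ consists of a flow $\mu\in\M$ and Borel families of policies $\eps\mapsto\pi^{j,\eps}$ such that, for every $j$,
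\[
\mu^j=\int\xi^j(\pi^{j,\eps},\mu)\,\varrho_j(d\eps),
\]
and $\pi^{j,\eps}$ maximizes $\bar\J_{j,\beta}(\cdot\,;\mu,\eps)$ for $\varrho_j$-almost every $\eps$.
\end{definition}

If every $\varrho_j$ is the point mass at $\eps$, this is the previous notion of equilibrium.

\begin{theorem}[Arbitrary continuous kernels]\label{thm:general}
Let Assumption~\ref{as:cont} hold and let $\beta\ge0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If no $\varrho_j$ has an atom in $(0,1)$, there is an equilibrium with radius laws $(\varrho_j)_j$. In particular, a $\beta$-regularized RA-MP-MFE exists for $\eps\in\{0,1\}$.
\item Let $\eps\in(0,1)$ and $I=T(|\X|-1)+1$. There is $\mu\in\M$ such that, for each $j$, there are convex weights $\omega_{j,i}$, policies $\pi^{j,i}$ and compact sets $W_{j,i}$, $i\in[I]$, with
\[
\W_j^\circ(\mu,\eps)\subset W_{j,i}\subset\W_j(\mu,\eps),\qquad \mu^j=\sum_{i=1}^I\omega_{j,i}\,\xi^j(\pi^{j,i},\mu),
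\]
and $\pi^{j,i}$ maximizes $\min_{\nu\in W_{j,i}}\J_{j,\beta}(\cdot\,;(\mu^j,\nu))$.
\end{enumerate}
In both parts, self-coupled populations can use Markov policies.
\end{theorem}

In (a), the laws may be concentrated in an arbitrarily short interval around a given radius. In (b), the groups differ only on flows at distance exactly $\eps$. By (a) and Example~\ref{ex:panic}, the common radii for which an RA-MP-MFE exists in every game are exactly $0$ and $1$.

\section{Conclusion}

We extended the existence theory of risk-averse MP-MFGs to kernels that depend on the population distributions, and found the exact range of Lipschitz and mixing constants in which existence is guaranteed. Outside this range the distance to the nominal flow can have local minima that are not global, and equilibria can disappear. An arbitrarily small atomless dispersion of the radii restores them. We have not addressed computation. It remains to be seen whether the contraction and fictitious-play results of \cite{JGT26} have counterparts under \eqref{eq:C}.

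\appendix

\section{Technical summary and roadmap}\label{app:map}

\begin{enumerate}[label=(Res-\alph*),leftmargin=*]
\item \emph{Geometry.} Lemma~\ref{lem:track} bounds the failure of convexity of the graph of $\R_t^k$. Iterating it shows that, under \eqref{eq:C}, a feasible flow can always be moved slightly toward the nominal one. This is Proposition~\ref{prop:nocrit}.
\item \emph{Fixed points.} Lemma~\ref{lem:fixed} gives an equilibrium whenever the critical radii carry no mass. With Propositions~\ref{prop:amb} and~\ref{prop:nocrit}, it yields Theorems~\ref{thm:exist}, \ref{thm:entropy}(a) and~\ref{thm:general}(a). A second fixed-point argument gives Theorem~\ref{thm:general}(b).
\item \emph{Counterexamples.} Lemma~\ref{lem:planar} builds a planar control system with a critical radius whenever \eqref{eq:C} fails. We embed it in a game to prove Theorems~\ref{thm:sharp} and~\ref{thm:entropy}(b).
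\end{enumerate}
We use two results from \cite{AB06}. By Kakutani's theorem (Corollary 17.55), a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. By the measurable maximum theorem (Theorem 18.19), a function that is continuous on a compact metric space and Borel in a parameter has a maximizer that is Borel in the parameter.

\section{Reachable set}\label{app:reach}

\begin{lemma}[Following a mixture]\label{lem:track}
Consider a game in $\G(\delta,L,T)$. Let $m,m',\tilde m\in\PP(\X)^M$, $z\in\R_t^k(m)$, $z'\in\R_t^k(m')$ and $\lambda\in[0,1]$. Put $\bar m=(1-\lambda)m+\lambda m'$ and $\bar z=(1-\lambda)z+\lambda z'$. Then some $\tilde z\in\R_t^k(\tilde m)$ satisfies
\[
\tv(\tilde z,\bar z)\le\kappa\,d(\tilde m,\bar m)+2\lambda(1-\lambda)L\,d(m,m').
\]
\end{lemma}

\begin{proof}
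Write $f=f_t^k$, $z=\eta f(m)$ and $z'=\eta'f(m')$, where $\eta$ and $\eta'$ have state marginals $m^k$ and $m'^k$. Let $(X,U)$ have the law $\bar\eta=(1-\lambda)\eta+\lambda\eta'$, so that $X\sim\bar m^k$. By maximal coupling, we can construct on the same space a variable $\tilde X\sim\tilde m^k$ with $\Prob(\tilde X\ne X)=\tv(\tilde m^k,\bar m^k)$. Let $\tilde\eta$ be the law of $(\tilde X,U)$, and let $\tilde z=\tilde\eta f(\tilde m)\in\R_t^k(\tilde m)$. By \eqref{eq:dob},
\[
\tv\big(\tilde z,\bar\eta f(\tilde m)\big)\le\E\,\tv\big(f(\cdot\mid\tilde X,U,\tilde m),f(\cdot\mid X,U,\tilde m)\big)\le\delta\,d(\tilde m,\bar m).
\]
By \eqref{eq:lip},
\[
\tv\big(\bar\eta f(\tilde m),\bar z\big)\le(1-\lambda)L\,d(\tilde m,m)+\lambda L\,d(\tilde m,m').
\]
Add the two bounds, and use
\[
d(\tilde m,m)\le d(\tilde m,\bar m)+\lambda d(m,m'),\qquad d(\tilde m,m')\le d(\tilde m,\bar m)+(1-\lambda)d(m,m').\qedhere
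\]
\end{proof}

\section{Ambiguity set}\label{app:amb}

\begin{proof}[Proof of Proposition~\ref{prop:amb}]
Let $\mathsf A$ be the compact set of profiles of Markov policies of the populations $k\ne j$. For $\alpha\in\mathsf A$, let $S(\alpha,\mu^j)$ be the flow they generate when the $j$-th argument of their kernels is held at $\mu^j$. By induction on $t$, the map $S$ is continuous. Since $\F_j(\mu^j)=S(\mathsf A,\mu^j)$, both $\F_j(\mu^j)$ and $\W_j(\mu,\eps)$ are compact. If $\mu=\Bp(\pi)$, then $\mu_{t+1}^k=\eta f_t^k(\mu_t)$, where $\eta$ is the law of $(X_t,U_t)$ under $\Prob_k^{\pi^k,\mu}$. Hence $\mu^{-j}\in\W_j(\mu,\eps)$.

Fix a countable base of the topology of $\F_j(\mu^j)$. Each critical radius is the infimum of $D(\cdot,\mu^{-j})$ over a member of this base. So $C_j(\mu)$ is at most countable.

Now let $\mu_n\to\mu$ in $\M$. Two facts hold for every $\eps$.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
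\item\label{W1} Every cluster point of a sequence $\nu_n\in\W_j(\mu_n,\eps)$ lies in $\W_j(\mu,\eps)$. To see this, write $\nu_n=S(\alpha_n,\mu_n^j)$ and pass to a subsequence along which $\alpha_n$ also converges.
\item\label{W2} Every $\nu=S(\alpha,\mu^j)$ is the limit of $\nu_n=S(\alpha,\mu_n^j)\in\F_j(\mu_n^j)$. If $\nu\in\W_j^\circ(\mu,\eps)$, then $\nu_n\in\W_j^\circ(\mu_n,\eps)$ for large $n$.
\end{enumerate}
Let $Z$ be the closed set of all $\nu$ whose distance to $\W_j(\mu_n,\eps)$ tends to zero. By \ref{W1} and compactness, Hausdorff convergence follows once $\W_j(\mu,\eps)\subset Z$. For $\eps=0$ this holds because $\W_j(\mu_n,0)=\{\mu_n^{-j}\}$. For $\eps=1$ it is the first sentence of \ref{W2}. For a noncritical $\eps\in(0,1)$, the set $Z$ contains $\W_j^\circ(\mu,\eps)$ by \ref{W2}, and hence contains its closure $\W_j(\mu,\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nocrit}]
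Put $\nu'=\mu^{-j}$, and let $\nu\in\F_j(\mu^j)$ satisfy $D(\nu,\nu')=\eps>0$. For small $\lambda>0$ we construct $\nu^\lambda\in\F_j(\mu^j)$ such that
\begin{equation}\label{eq:goal}
D(\nu^\lambda,\nu')<\eps,\qquad\text{and}\qquad\nu^\lambda\to\nu\ \text{ as }\lambda\to0 .
\end{equation}
We start from $\nu_0^\lambda=\nu_0=\nu_0'$. Whenever Lemma~\ref{lem:track} is used at time $t$, it is applied to each $k\ne j$, and the $j$-th coordinates of $m,m',\tilde m$ all equal $\mu_t^j$.

\step{1}{The case $E_T\le1$}
Let $\bar\nu=(1-\lambda)\nu+\lambda\nu'$ and $\Delta_t=d(\nu_t^\lambda,\bar\nu_t)$. Given $\nu_t^\lambda$, Lemma~\ref{lem:track} provides a reachable $\nu_{t+1}^\lambda$ with
\[
\Delta_{t+1}\le\kappa\Delta_t+2\lambda(1-\lambda)L\,d(\nu_t,\nu_t').
\]
Since $\nu_0=\nu_0'$, we have $\Delta_0=\Delta_1=0$. By induction,
$\Delta_t\le\lambda(1-\lambda)\eps E_t\le\lambda(1-\lambda)\eps$ for all $t\le T$. Therefore $D(\nu^\lambda,\nu)\le2\lambda\eps$, and
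\[
D(\nu^\lambda,\nu')\le(1-\lambda)\eps+\lambda(1-\lambda)\eps=(1-\lambda^2)\eps .
\]
This proves \eqref{eq:goal}.

\step{2}{The case $\kappa<1$}
Here the weight given to the nominal flow grows with time. Let $K=1+2/(1-\kappa)$, $0<\lambda\le K^{-T}$ and $\lambda_t=\lambda K^t$. Write $p_t=d(\nu_t^\lambda,\nu_t)$ and $q_t=d(\nu_t^\lambda,\nu_t')$. We maintain the bounds
\begin{equation}\label{eq:pq}
p_t\le(1-\kappa)\eps\lambda(K^t-1),\qquad q_t\le\eps-(1-\kappa)\eps\lambda,
\end{equation}
which hold at $t=0$. Suppose that they hold at time $t$. Lemma~\ref{lem:track}, with mixing weight zero, gives tuples $z,z'$ reachable from $(\mu_t^j,\nu_t^\lambda)$ such that
\[
d(z,\nu_{t+1})\le\kappa p_t\le p_t,\qquad d(z',\nu_{t+1}')\le\kappa q_t\le\kappa\eps .
\]
The tuple $\nu_{t+1}^\lambda=(1-\lambda_t)z+\lambda_tz'$ is reachable, since one-step reachable sets are convex. We have $d(z',\nu_{t+1})\le2\eps$ and $d(z,\nu_{t+1}')\le\eps+p_t$. Hence
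\[
p_{t+1}\le p_t+2\lambda_t\eps,\qquad q_{t+1}\le\eps+p_t-(1-\kappa)\lambda_t\eps .
\]
Inserting the bound on $p_t$ gives \eqref{eq:pq} at time $t+1$. Finally, \eqref{eq:pq} implies \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:exist}, \ref{thm:entropy}(a) and~\ref{thm:general}}\label{app:exist}

Fix $\beta\ge0$. The occupation measures used in \cite{JGT26} now depend on the environment, so we parametrize policies in a way that does not.

A \emph{plan} is a family of numbers $\sigma(h_t,u)\ge0$, indexed by actions $u$ and histories $h_t=(h_{t-1},u_{t-1},x_t)$ with $0\le t<T$, such that
\[
\sum_u\sigma(h_0,u)=1,\qquad\sum_u\sigma(h_t,u)=\sigma(h_{t-1},u_{t-1})\quad(t\ge1).
\]
The plans form a nonempty polytope $\Pl$. A policy $\pi$ has the plan $\sigma(h_t,u_t)=\prod_{s\le t}\pi_s(u_s\mid h_s)$. Conversely, a plan $\sigma$ comes from the policy $\pi_t(u\mid h)=\sigma(h,u)/\sum_{u'}\sigma(h,u')$, taken to be uniform when the denominator vanishes. We have
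\begin{equation}\label{eq:seq}
\Prob_j^{\pi,e}(H_t=h_t,U_t=u)=w_e^j(h_t)\,\sigma(h_t,u),
\end{equation}
where $w_e^j(h_t)=\mu_0^j(x_0)\prod_{s<t}f_s^j(x_{s+1}\mid x_s,u_s,e_s)$. We use plans in place of policies as arguments of $\xi^j$, $\Bp$ and $\J_{j,\beta}$. For a nonempty compact set $W$ of flows of the populations $k\neq j$, put
\[
V_j(\sigma;\mu^j,W)=\min_{\nu\in W}\J_{j,\beta}\big(\sigma;(\mu^j,\nu)\big).
\]

\begin{lemma}[Regularity]\label{lem:reg}
The map $\xi^j(\sigma,e)$ is continuous, and affine in $\sigma$. The map $\Bp:\Pl^M\to\M$ is continuous. The function $V_j$ is bounded, concave in $\sigma$, and uniformly continuous in $(\sigma,\mu^j,W)$, where sets carry the Hausdorff distance.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:seq}. The second follows from \eqref{eq:prop} by induction on $t$. The entropy term in $\J_{j,\beta}$ equals $\beta\sum_{t<T}\sum_{h_t}w_e^j(h_t)\,\mathsf H(\sigma(h_t,\cdot))$, where
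\[
\mathsf H(q)=-\sum_uq(u)\log\frac{q(u)}{\sum_{u'}q(u')},\qquad\mathsf H(0)=0 .
\]
The function $\mathsf H$ is the positively homogeneous extension of the Shannon entropy, so it is concave and continuous on $\mathbb R_+^\U$. Thus $\J_{j,\beta}$ is concave in $\sigma$ and uniformly continuous on its compact domain. Taking the minimum over $W$ gives the claims about $V_j$.
\end{proof}

\begin{lemma}[Markov replacement]\label{lem:markov}
Let population $j$ be self-coupled and let $\mu\in\M$. For each policy $\pi$ there is a Markov policy $\pi'$, depending on $\pi$ in a Borel way, such that $\xi^j(\pi',\mu)=\xi^j(\pi,\mu)$ and
\[
\J_{j,\beta}(\pi';(\mu^j,\nu))\ge\J_{j,\beta}(\pi;(\mu^j,\nu))\quad\text{for all }\nu .
\]
\end{lemma}

\begin{proof}
The agent's law in the environment $(\mu^j,\nu)$ does not depend on $\nu$. Put $\pi_t'(u\mid x)=\Prob_j^{\pi,\mu}(U_t=u\mid X_t=x)$, taken to be uniform on null states. By induction, $(X_t,U_t)$ has the same law under both policies. So the state laws and the expected rewards agree. The entropy terms at time $t$ are the conditional entropy of $U_t$ given $H_t$ for $\pi$, and given $X_t$ for $\pi'$. The second is at least the first.
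\end{proof}

\begin{lemma}[Existence away from critical radii]\label{lem:fixed}
Suppose that $\varrho_j(C_j(\mu))=0$ for all $j\in[M]$ and $\mu\in\M$. Then there is an equilibrium with radius laws $(\varrho_j)_j$ in which self-coupled populations use Markov policies.
\end{lemma}

\begin{proof}
\step{1}{Averaged best responses}
For $\rho\in\Pl^M$ and $\mu=\Bp(\rho)$, define the regret
\[
g_j(\sigma;\rho,\eps)=\max_{\sigma'\in\Pl}V_j\big(\sigma';\mu^j,\W_j(\mu,\eps)\big)-V_j\big(\sigma;\mu^j,\W_j(\mu,\eps)\big)\ge0 .
\]
It is bounded, and it is convex and continuous in $\sigma$. As a function of $\eps$ it is a difference of monotone functions. It is therefore jointly Borel in $(\sigma,\eps)$.

Let $\Sigma_j$ be the set of Borel maps $s:[0,1]\to\Pl$, viewed as a bounded closed convex subset of $L^2(\varrho_j)$. Put
\[
Q_j(s;\rho)=\int g_j(s(\eps);\rho,\eps)\,\varrho_j(d\eps),\qquad
\Gamma_j(\rho)=\Big\{\int s\,d\varrho_j:\ s\in\Sigma_j,\ Q_j(s;\rho)=0\Big\}.
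\]
The set $\Gamma_j(\rho)\subset\Pl$ is convex. It is nonempty by the measurable maximum theorem.

\step{2}{Closed graph}
Let $\rho_n\to\rho$, $Q_j(s_n;\rho_n)=0$ and $\int s_n\,d\varrho_j\to\bar\sigma$. After passing to a subsequence, $s_n$ converges weakly to some $s\in\Sigma_j$, and then $\int s\,d\varrho_j=\bar\sigma$.

By hypothesis, $\varrho_j$-almost every $\eps$ lies outside $C_j(\Bp(\rho))$. For such $\eps$, Proposition~\ref{prop:amb} and Lemma~\ref{lem:reg} show that $g_j(\cdot\,;\rho_n,\eps)\to g_j(\cdot\,;\rho,\eps)$ uniformly on $\Pl$. Bounded convergence gives $Q_j(s_n;\rho)\to0$. The functional $Q_j(\cdot\,;\rho)$ is convex and norm-continuous on $\Sigma_j$, hence weakly lower semicontinuous. Therefore $Q_j(s;\rho)=0$ and $\bar\sigma\in\Gamma_j(\rho)$.

\step{3}{Consistency and optimality}
Kakutani's theorem gives $\rho\in\prod_j\Gamma_j(\rho)$. Write $\rho^j=\int s^j\,d\varrho_j$ with $Q_j(s^j;\rho)=0$, and let $\mu=\Bp(\rho)$. Since $\xi^j(\cdot,\mu)$ is affine,
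\[
\mu^j=\xi^j(\rho^j,\mu)=\int\xi^j(s^j(\eps),\mu)\,\varrho_j(d\eps).
\]
The policy with plan $s^j(\eps)$ is optimal for $\varrho_j$-almost every $\eps$. For self-coupled populations, the replacement of Lemma~\ref{lem:markov} preserves both properties.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exist} and~\ref{thm:entropy}(a)]
By Proposition~\ref{prop:nocrit}, all the sets $C_j(\mu)$ are empty. Apply Lemma~\ref{lem:fixed} with every $\varrho_j$ equal to the point mass at $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Each $C_j(\mu)$ is an at most countable subset of $(0,1)$, so (a) follows from Lemma~\ref{lem:fixed}.

For (b), let $\rho\in\Pl^M$ and $\mu=\Bp(\rho)$. Let $A_j(\rho)$ be the set of plans that maximize $V_j(\cdot\,;\mu^j,W)$ for some compact $W$ with $\W_j^\circ(\mu,\eps)\subset W\subset\W_j(\mu,\eps)$. Every such $W$ contains $\mu^{-j}$, and $A_j(\rho)\ne\varnothing$.

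We claim that $A_j$ has a closed graph. Let $\rho_n\to\rho$ and $\sigma_n\to\sigma$, where $\sigma_n\in A_j(\rho_n)$ with associated sets $W_n$. The nonempty compact subsets of a compact metric space form a compact space for the Hausdorff distance. We may therefore assume that $W_n\to W$. Then $W\subset\W_j(\mu,\eps)$ by \ref{W1}, and $W\supset\W_j^\circ(\mu,\eps)$ by \ref{W2}. By Lemma~\ref{lem:reg}, $\sigma$ maximizes $V_j(\cdot\,;\mu^j,W)$. This proves the claim.

By Carath\'eodory's theorem and the compactness of $\Pl$, the correspondence $\operatorname{conv}A_j$ also has a closed graph. Kakutani's theorem gives $\rho\in\prod_j\operatorname{conv}A_j(\rho)$. With $\mu=\Bp(\rho)$, the flow $\mu^j=\xi^j(\rho^j,\mu)$ is a convex combination of flows $\xi^j(\sigma,\mu)$ with $\sigma\in A_j(\rho)$. These flows lie in an affine space of dimension $T(|\X|-1)$, so $I$ of them suffice. Lemma~\ref{lem:markov} gives the Markov assertion.
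\end{proof}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:entropy}(b)}\label{app:sharp}

Suppose that $\kappa\ge1$ and $E_T>1$. Then $L>0$ and $T\ge2$. The class $\G(\delta,L,T)$ shrinks when $\delta$ or $L$ decreases. If $L>1$, we replace $L$ by $1$. If $\delta=1$, we then decrease $\delta$ slightly. These changes occur only when $\kappa>1$, and they preserve $\kappa>1$ and $E_T>1$. So we may assume that
\[
0<\delta<1,\qquad0<L\le1 .
\]
Put $a=1-\delta+L\in(0,2)$ and $N_t=1+E_t$. Then $N_1=1$, and $N_{t+1}=\kappa N_t+a$ for $t\ge1$. Let $\tau\in\{2,\dots,T\}$ be the first time at which $N_\tau>2$.

\subsection{A planar control system}
The number $\psi_0=(1-L)/\delta$ lies in $[0,1]$, and it equals $1$ only if $\kappa=1$. Moreover,
$\delta(1+\psi_0)=2-a<N_\tau-a=\kappa N_{\tau-1}$.
We can therefore choose $\psi\in[\psi_0,1]$, with $\psi>\psi_0$ if $\kappa>1$, such that
\begin{equation}\label{eq:chi}
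\delta\chi<\kappa,\qquad\text{where }\chi=\frac{1+\psi}{N_{\tau-1}} .
\end{equation}
Put $R=\delta\psi+L$. Then $R\ge1$, and $R>1$ if $\kappa>1$. Define the positive numbers
\begin{gather*}
a_0=1,\qquad a_t=a\quad(1\le t\le\tau-2),\qquad a_{\tau-1}=c_{\tau-1}=a/2,\\
c_t=\chi\,a_t\,(\kappa/\delta)^{\tau-2-t}\quad(0\le t\le\tau-2).
\end{gather*}
For a control $\theta=(\theta_0,\dots,\theta_{\tau-1})$ in $\Theta=[0,2]\times[0,1]^{\tau-1}$, let $n_0=v_0=0$ and
\begin{equation}\label{eq:sys}
n_{t+1}=(\kappa-2L\theta_t)\,n_t+a_t\theta_t,\qquad v_{t+1}=\delta v_t+c_t\theta_t,\qquad y_t=v_t-n_t .
\end{equation}
Equivalently,
\begin{equation}\label{eq:y}
y_{t+1}=\delta y_t-L(1-2\theta_t)\,n_t+(c_t-a_t)\theta_t .
\end{equation}
Write $z(\theta)=(n_t,y_t)_{t=1}^\tau\in\mathbb R^{2\tau}$. Note that $z(0)=0$, and that $v_t\ge0$ for every control. For $s\in[0,2]$ let $\theta^s=(s,1,\dots,1)$.

The next lemma says that the distance from $0$ to $z(\theta^1)$ is attained in the coordinate $y_\tau$, and that no small control makes progress in this coordinate.

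\begin{lemma}\label{lem:planar}
There are $v_*>0$ and $\zeta\in(0,1)$ with the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item\label{P1} If $\theta\in\Theta$ and $y_\tau(\theta)>0$, then $v_\tau(\theta)\ge v_*$.
\item\label{P2} The function $s\mapsto y_\tau(\theta^s)$ is strictly increasing and equals $R$ at $s=1$.
\item\label{P3} $\|z(\theta^s)\|_\infty\le R$ for $s\in[1-\zeta,1]$.
\item\label{P4} If $\kappa>1$, then $\|z(\theta)\|_\infty=y_\tau(\theta)$ on a neighborhood in $\Theta$ of $\{\theta^s:|s-1|\le\zeta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1}{Small controls}
By \eqref{eq:chi}, there is $\omega\in(0,1/2)$ with $\delta\chi\le\kappa(1-2\omega)^{\tau-1}$. Suppose that $\theta_t\le\omega$ for all $t$, and put $\Lambda=\sum_{t\le\tau-2}\kappa^{\tau-2-t}a_t\theta_t$. The definition of $c_t$ gives $v_{\tau-1}=\chi\Lambda$. Since $\kappa-2L\theta_t\ge\kappa(1-2\omega)>0$, we also have $n_{\tau-1}\ge(1-2\omega)^{\tau-2}\Lambda$. As $c_{\tau-1}=a_{\tau-1}$,
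\[
y_\tau=\delta v_{\tau-1}-(\kappa-2L\theta_{\tau-1})n_{\tau-1}\le\big(\delta\chi-\kappa(1-2\omega)^{\tau-1}\big)\Lambda\le0 .
\]
Thus $y_\tau>0$ requires some $\theta_t>\omega$. Since $v_\tau=\sum_t\delta^{\tau-1-t}c_t\theta_t$, property \ref{P1} holds with $v_*=\omega\min_t\delta^{\tau-1-t}c_t$.

\step{2}{The control $\theta^1$}
Since $\delta-L+a=1$, we have $n_t=1$ for $1\le t\le\tau-1$, and $n_\tau=1-a/2\in(0,1)$. Induction with $N_{t+1}=\kappa N_t+a$ gives
\[
v_t=\chi\,(\kappa/\delta)^{\tau-1-t}N_t\qquad(1\le t\le\tau-1).
\]
In particular $v_{\tau-1}=1+\psi$, and $y_\tau=\delta(1+\psi)-(\delta-L)=R$.

We claim that $1\le v_1\le\dots\le v_{\tau-1}$. This is clear if $\tau=2$, so let $\tau\ge3$. For $1\le t\le\tau-2$, the inequality $v_t\le v_{t+1}$ means $\kappa N_t\le\delta N_{t+1}$, that is, $(1-\delta)N_{t+1}\le a$. This holds because $N_{t+1}\le2$ and $1-\delta\le L$. Next, $\psi\ge1-L$, $\kappa/\delta\ge1+L$ and $N_{\tau-1}\le2$. Hence
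\[
v_1\ge\frac{1+\psi}2\cdot\frac\kappa\delta\ge\frac{(2-L)(1+L)}2\ge1 .
\]
This proves the claim. It follows that $y_t=v_t-1\in[0,1]$ for $1\le t\le\tau-1$.

\step{3}{Dependence on $s$}
The vector $z(\theta^s)$ is affine in $s$. By \eqref{eq:sys} and \eqref{eq:y}, its slopes satisfy
\[
n_t'=(\delta-L)^{t-1},\qquad y_1'=c_0-1,\qquad y_{t+1}'=\delta y_t'+Ln_t'\qquad(t\ge1).
\]
Here $c_0=v_1(\theta^1)\ge1$. If $\tau\ge3$, then $N_2=1+2L\le2$, so $L\le1/2\le\delta$. Thus $n_t'\ge0$ for $1\le t\le\tau-1$ in all cases. Consequently every $y_t'$ is nonnegative, and $y_\tau'\ge\delta^{\tau-2}L>0$. This proves \ref{P2}.

All coordinates of $z(\theta^s)$ other than $n_\tau$ are nondecreasing in $s$ and lie in $[0,R]$ at $s=1$. Also $n_\tau(\theta^1)\in(0,1)$. So \ref{P3} holds for small $\zeta$. If $\kappa>1$, then $y_\tau(\theta^1)=R>1$, while all other coordinates of $z(\theta^1)$ lie in $[0,1]$. By continuity, \ref{P4} holds for small $\zeta$.
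\end{proof}

\subsection{The game}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\step{1}{Dynamics}
Let $\X=\{-1,1\}^2$, with elements $x=(x_1,x_2)$, and let $\U=\{0,1\}$. Both populations start from the uniform law. An agent of population 1 who plays $u$ moves to $(2u-1,1)$.

Let $B$ bound $|n_t(\theta)|$ over all $t$ and $\theta\in\Theta$. Fix a small $\gamma>0$. For $q\in\PP(\X)$, let $\mathsf n(q)$ be the number $\gamma^{-1}\sum_xq(x)x_1$, truncated to $[-B,B]$. Put $\iota_0=2$, and $\iota_t=1$ for $t\ge1$. For $t<\tau$ define
\begin{multline*}
f_t^2(x'\mid x,u,m)=\delta\mathbf 1_{\{x'=x\}}+\frac{1-\delta}4\\
+\frac\gamma4\Big[L(1-2u)\,\mathsf n(m^2)\,(x_1'-x_2')+\iota_tu\,\big(a_tx_1'+(c_t-a_t)x_2'\big)\Big].
\end{multline*}
For $t\ge\tau$, let $f_t^2$ be the uniform law. The bracket sums to zero over $x'$, and it is bounded independently of $\gamma$. We take $\gamma$ so small that $f_t^2$ is a probability kernel and $\gamma R/2<1/4$.

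The bound \eqref{eq:dob} is clear. Replacing $m$ by $m'$ changes $f_t^2$ in total variation by $\frac\gamma2L\,|\mathsf n(m^2)-\mathsf n(m'^2)|\le L\,\tv(m^2,m'^2)$. So the game lies in $\G(\delta,L,T)$, and both populations are self-coupled.

Given any policy of population 2, put $\theta_t=\iota_t\Prob(U_t=1)$. Every $\theta\in\Theta$ arises from a Markov policy. Induction with \eqref{eq:sys} and \eqref{eq:y}, using $n_0=0$ at the first step, shows that the flow is
\[
\mu_t^2(x)=\tfrac14\big(1+\gamma(n_tx_1+y_tx_2)\big)\qquad(0\le t\le\tau),
\]
and that it is uniform afterwards. Since $|b+b'|+|b-b'|=2\max\{|b|,|b'|\}$ for real $b,b'$, the flows with controls $\theta$ and $\hat\theta$ are at distance
\begin{equation}\label{eq:iso}
D(\mu^2,\hat\mu^2)=\tfrac\gamma2\,\|z(\theta)-z(\hat\theta)\|_\infty .
\end{equation}

\step{2}{Rewards and payoffs}
Let $\mathsf v(x)=(x_1+x_2)/\gamma$ and $\langle q,\mathsf v\rangle=\sum_xq(x)\mathsf v(x)$. The only nonzero rewards are
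\begin{align*}
r_\tau^1(x,m)&=\mathbf 1_{\{x_1=1\}}\big(\langle m^2,\mathsf v\rangle-v_*/2\big),\\
r_\tau^2(x,m)&=\mathsf v(x)\big(1+\zeta-2\zeta\,m^1(\{x':x_1'=1\})\big),\\
r_1^2(x,m)&=-\delta^{\tau-1}c_0^{-1}\,\mathsf v(x)\,\langle m^2,\mathsf v\rangle .
\end{align*}
Consider a radius $\eps=\gamma R'/2\in(0,1/4)$ and any policy profile. Let $\theta$ be the control of population 2, and let $p=\mu_\tau^1(\{x:x_1=1\})$.

Suppose that an agent of population 1 plays $U_{\tau-1}=1$ with probability $\tilde p$. By \eqref{eq:iso}, its risk-averse payoff is
\begin{equation}\label{eq:pay1}
\tilde p\,\big(G(\theta)-v_*/2\big),\qquad G(\theta)=\min\big\{v_\tau(\hat\theta):\ \hat\theta\in\Theta,\ \|z(\hat\theta)-z(\theta)\|_\infty\le R'\big\}.
\end{equation}
We have the two implications
\begin{equation}\label{eq:jump}
\|z(\theta)\|_\infty\le R'\ \Longrightarrow\ G(\theta)=0,\qquad y_\tau(\theta)>R'\ \Longrightarrow\ G(\theta)\ge v_* .
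\end{equation}
For the first, take $\hat\theta=0$. For the second, every admissible $\hat\theta$ has $y_\tau(\hat\theta)>0$, and \ref{P1} applies.

Now consider an agent of population 2 with an arbitrary policy, and put $\tilde\theta_t=\iota_t\Prob(U_t=1)$. Since $\sum_{x'}(x_1'-x_2')(x_1'+x_2')=0$,
\[
\E\,\mathsf v(X_{t+1})=\delta\,\E\,\mathsf v(X_t)+c_t\tilde\theta_t\qquad(t<\tau).
\]
Hence $\E\,\mathsf v(X_t)=v_t(\tilde\theta)\ge0$. The worst case for this agent therefore raises $p$ to $\min\{p+\eps,1\}$. With $g(p)=1+\zeta-2\zeta\min\{p+\eps,1\}$, the risk-averse payoff is
\begin{equation}\label{eq:pay2}
\delta^{\tau-1}c_0\big(g(p)-\theta_0\big)\tilde\theta_0+g(p)\sum_{t=1}^{\tau-1}\delta^{\tau-1-t}c_t\tilde\theta_t .
\end{equation}
We record that
\begin{equation}\label{eq:g}
g(p)\in[1-\zeta,1+\zeta]\subset(0,2),\qquad g(0)>1+\zeta/2,\qquad g(1)=1-\zeta .
\end{equation}
By \eqref{eq:pay2}, the exploitability of population 2 is a continuous function of $(p,\theta)$. It vanishes only if $\theta=\theta^{g(p)}$. Indeed, optimality forces $\theta_t=1$ for $t\ge1$. If $\theta_0<g(p)$ it forces $\theta_0=2$, and if $\theta_0>g(p)$ it forces $\theta_0=0$. Both are impossible.

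\step{3}{No equilibrium}
Take $R'=R$ and suppose that the profile is an equilibrium. Then $\theta=\theta^s$ with $s=g(p)\ge1-\zeta$.

If $s\le1$, then $G(\theta)=0$ by \ref{P3} and \eqref{eq:jump}. So $p=0$ by \eqref{eq:pay1}, and $s=g(0)>1$. If $s>1$, then $G(\theta)\ge v_*$ by \ref{P2} and \eqref{eq:jump}. So $p=1$, and $s=g(1)<1$. Both cases are contradictory.

\step{4}{A positive gap when $\kappa>1$}
Let $R'>0$ satisfy $\gamma R'/2<1/4$ and
\[
y_\tau(\theta^{1-\zeta})<R'<y_\tau(\theta^{1+\zeta/2}).
\]
By \ref{P2}, these conditions define an open interval that contains $R$. Suppose that a sequence of profiles, with parameters $(p_n,\theta^{(n)})$, has exploitability tending to zero. Pass to a subsequence along which the parameters converge. By Step 2, the limit has the form $(p,\theta^{g(p)})$. By \ref{P4}, $\|z(\theta^{(n)})\|_\infty=y_\tau(\theta^{(n)})$ for large $n$. Along a further subsequence, one of the following holds for all $n$.
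\begin{itemize}[leftmargin=*]
\item $y_\tau(\theta^{(n)})\le R'$. By \eqref{eq:jump}, the exploitability of population 1 is $p_nv_*/2$, so $p=0$. Then \eqref{eq:g} gives $y_\tau(\theta^{g(p)})>R'$, a contradiction.
\item $y_\tau(\theta^{(n)})>R'$. The exploitability of population 1 is at least $(1-p_n)v_*/2$, so $p=1$. Then $y_\tau(\theta^{g(p)})<R'$, a contradiction.
\end{itemize}
Hence $\inf_\pi\phi_{\mathrm{RA}}(\pi)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(b)]
In every environment, the entropy term lies in $[0,\beta T\log|\U|]$. Therefore $0\le\bar\J_{j,\beta}-\bar\J_j\le\beta T\log|\U|$. As in \cite[Appendix E]{JGT26}, a $\beta$-regularized equilibrium then satisfies $\phi_{\mathrm{RA}}\le M\beta T\log|\U|$. Take the game of Theorem~\ref{thm:sharp}, and multiply its rewards by a constant so large that $\inf_\pi\phi_{\mathrm{RA}}(\pi)>2\beta T\log2$.
\end{proof}

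\section{Proof of Proposition~\ref{prop:memory}}\label{app:memory}

\begin{proof}
Let $M=2$, $T=3$ and $\X=\U=\{-1,1\}$. Write $\langle q\rangle$ for the mean of $q\in\PP(\X)$. Both populations start at the state $1$, and both move by $X_1=U_0$.

Population 2 stays in place after time 1, and its only reward is $r_1^2(x,m)=-x\langle m^2\rangle$. In equilibrium $\langle\mu_1^2\rangle=0$, since otherwise all its agents would choose the opposite sign. The flows in $\W_1(\mu,\eps)$ are then constant from time 1 on, with an arbitrary mean $w\in[-w_0,w_0]$, where $w_0=\min\{2\eps,1\}>0$.

For population 1, let $f_1^1(x'\mid x,u,m)=\frac12\big(1+Lxx'\langle m^2\rangle\big)$ and $X_3=U_2$. The game lies in $\G(1,L,3)$. The nonzero rewards of population 1 are
\[
r_1^1(x,m)=-x\langle m^1\rangle,\qquad r_3^1(x,m)=x\langle m^2\rangle-L\langle m^2\rangle^2 .
\]
For a Markov policy, put $\alpha=\E U_0$, and write the mean of $\pi_2(\cdot\mid x)$ as $b_0+b_1x$. These parameters range over $|\alpha|\le1$ and $|b_0|+|b_1|\le1$. Against the flow with mean $w$ we have $\E X_2=L\alpha w$. With $\bar\alpha=\langle\mu_1^1\rangle$, the risk-averse payoff is
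\[
-\alpha\bar\alpha+\min_{|w|\le w_0}\big[b_0w-L(1-b_1\alpha)w^2\big]=-\alpha\bar\alpha-|b_0|w_0-L(1-b_1\alpha)w_0^2 .
\]
Its maximum over $(b_0,b_1)$ is $-\alpha\bar\alpha-L(1-|\alpha|)w_0^2$. Every best Markov response therefore has $|\alpha|=1$ and $\alpha\bar\alpha\le0$. This contradicts the consistency condition $\alpha=\bar\alpha$.
\end{proof}

\end{document}
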